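# A SHORT PROOF OF THE LIMIT THEOREMS FOR A SEMIPARAMETRIC CUSP ESTIMATOR

Claude

*Autonomous unpublished manuscript*

The limit laws of Eubank and Speckman (1994) for estimators of the location and size of a jump in a regression slope are derived from one expansion of the criterion and its derivative. The proof covers an equally spaced design, i.i.d. errors with finite variance, even kernels of bounded variation, and bandwidths of order $n^{-\alpha}$ with $1/5\le\alpha<1/3$, once boundary residuals are discarded. For $\alpha>1/4$, a global search for the jump also needs a tail condition on the errors. Examples show that the original statements fail without the boundary convention, the upper bound on $\alpha$, or the tail condition.

*AMS Subject Classification:* Primary 62G20; Secondary 62G05.

*Key words and phrases:* Change-point, kink, kernel smoothing, asymptotic normality.

## 1. Introduction

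This note concerns the estimation of where, and by how much, the slope of a regression curve jumps. Müller (1992) treated the question by comparing one-sided kernel estimates. Eubank and Speckman (1994), referred to below as ES, fitted a ramp by least squares after filtering out the smooth part of the curve, and obtained limit laws under weaker smoothness assumptions. Our purpose is to give a shorter proof of their three theorems.

The observations are
$$z_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$
where the errors are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2<\infty$. The regression function is
$$g=\beta_0\phi_{\tau_0}+f,\qquad \phi_\tau(t)=(t-\tau)_+,$$
with $\beta_0\ne0$ and $0<\tau_0<1$. Here $f\in C^1[0,1]$, and $f''$ is continuous except possibly at $\tau_0$, where it has finite one-sided limits. Put
$$\Delta_1=f''(\tau_0^+)-f''(\tau_0^-),\qquad \Delta_2=\{f''(\tau_0^+)+f''(\tau_0^-)\}/2 .$$

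The proof in ES follows Müller's plan. Ten lemmas supply the means, covariances and finite-dimensional limits of a local process. Tightness is then checked, convergence is extended to the whole line by the methods of Whitt (1970) and Eddy (1980), and a mapping theorem is applied to the maximizer.

We differentiate the criterion instead. Its derivative is governed by a step function, for which a crude Riemann-sum bound is accurate enough. Near the change-point, the noise in the derivative is asymptotically a single normal variable, and the theorems follow by integrating the derivative or setting it to zero. The only probabilistic results needed are Kolmogorov's inequality and one bivariate central limit theorem. There is no tightness criterion, no argmax theorem and no preliminary rate of convergence.

The theorems of ES are not true exactly as printed. Their calculations ignore the boundary rows of the smoother and presuppose $nh^3\to\infty$, where $h$ is the bandwidth. We make both conventions explicit. When $h$ is of smaller order than $n^{-1/4}$, a single outlier can also capture the global maximizer, so in that range we either impose a tail condition or restrict the search. Examples at the end of Section 4 show that none of these qualifications can simply be dropped.

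The estimators, the functions $\psi$ and $\tilde\psi$ below, and the idea of approximating the statistic by a kernel sum all come from ES. Obtaining the law of a maximizer from the derivative of a kernel estimate goes back at least to Parzen (1962). It also underlies the zero-crossing estimators of Goldenshluger, Tsybakov and Zeevi (2006) and Cheng and Raimondo (2008). Bengs and Holzmann (2019) proved joint asymptotic normality for zero-crossing estimators, which differ from those studied here. Our identification of $\tau_0$ is the familiar matched-filter argument, and the restarting device in Lemma 3(iii) is that of Hoffmann-Jørgensen (1974).

## 2. The Smoother and the Estimators

The kernel $K$ and bandwidth $h$ satisfy the following conditions throughout.

**(A1)** $K$ is even, has bounded variation, vanishes outside $[-1,1]$, and integrates to one.

**(A2)** $n^\alpha h\to c\in(0,\infty)$, where $1/5\le\alpha<1/3$.

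ES use symmetry and quadrature errors of order $1/(nh)$ without listing them as assumptions, and (A1) provides both. Write
$$m=nh,\qquad \lambda=\sqrt{nh^3}=h\sqrt m,\qquad L=\lim\lambda h .$$
Then $\lambda\to\infty$, $mh\to\infty$ and $L<\infty$.

Let $S=[m^{-1}K((t_i-t_j)/h)]_{i,j\le n}$. Let $R$ be $I-S$ with row $i$ replaced by zeros whenever $t_i\notin J=(h,1-h)$. We identify a function with its vector of values at the design points. For $\tau\in T=[2h,1-2h]$, set
$$N=\phi_\tau^\top R^\top Rz,\qquad D=\|R\phi_\tau\|^2 .$$
The minimum of $\|R(z-\beta\phi_\tau)\|^2$ over $\beta$ is $\|Rz\|^2-N^2/D$, attained at
$$\hat\beta(\tau)=N/D .$$
One may instead use boundary rows that annihilate linear functions and involve only points within $2h$ of an endpoint. Such rows annihilate $\phi_\tau$, so $N$ and $D$ are unchanged.

ES define $\hat\tau$ by least squares and then analyze the extremum of $\hat\beta$. We cover both: $\hat\tau$ is any measurable maximizer of $N^2/D$, of $|\hat\beta|$, or of $\operatorname{sgn}(\beta_0)\hat\beta$. The search is *global* if it is over $T$, and *local* if it is over $[\tau_0-Ah,\tau_0+Ah]$ for a fixed $A>0$. For the global search we need

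**(A3)** $\max_{i\le n}|\varepsilon_i|=o_p(nh^2)$.

By a union bound, (A3) holds if $E|\varepsilon_1|^{1/(1-2\alpha)}<\infty$. It is therefore **automatic for $\alpha\le1/4$**, and a third moment suffices for every $\alpha$ in (A2).

The limits are expressed through
$$\psi=(\cdot)_+-K*(\cdot)_+,\qquad \tilde\psi=\psi-K*\psi,\qquad \Gamma=\psi*\psi .$$
Let $B_1=\int\psi^2$, $\rho=\Gamma/B_1$ and $C_0=\int u^2K(u)\,du$. Keeping the numbering of ES, define
$$C_1=\frac{\int(\psi')^2}{2B_1},\qquad C_3^2=\frac{\int(\tilde\psi')^2}{B_1^2},\qquad C_4=\frac{C_0^2}{4B_1},\qquad C_5=\frac{\int\tilde\psi^2}{B_1^2}.$$
Lemma 1 shows that $\rho\in C^2$, $\rho'(0)=0$ and $\rho''(0)=-2C_1<0$.

## 3. The Main Results

We measure location in bandwidths:
$$\tau=\tau_0+hw,\qquad t_i=\tau_0+hu_i,\qquad \hat\tau=\tau_0+h\hat w .$$
Regard $N$ and $D$ as functions of $w$. Let $Q$ be either of
$$\frac ND\qquad\text{and}\qquad \frac{N}{\sqrt{B_1\lambda^2D}} .$$
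For the appropriate choice, $\hat w$ maximizes $|Q|$ or $\operatorname{sgn}(\beta_0)Q$. Since $\phi_\tau$ is piecewise linear in $\tau$, the function $Q$ is continuous and piecewise smooth. Define
$$V_n=\Delta_1L-\frac1{B_1\sqrt m}\sum_i\tilde\psi'(u_i)\varepsilon_i,\qquad 
C_n(y)=\lambda^2\{\hat\beta(\tau_0+hy/\lambda)-\hat\beta(\tau_0)\}.$$

**THEOREM 1.** *Assume (A1) and (A2). Then $V_n\xrightarrow{\mathcal D}\Delta_1L+C_3\sigma U$ with $U\sim N(0,1)$. For every sequence $r_n\to0$ of positive numbers, both one-sided derivatives of $Q$ satisfy*
$$\sup_{|w|\le r_n}\big|\lambda Q'(w)-\lambda\beta_0\rho'(w)-V_n\big|\xrightarrow{p}0. \tag{1}$$
*Consequently, for every $A>0$, the process $C_n$ converges weakly in $C[-A,A]$ to*
$$X(y)=-\beta_0C_1y^2+(\Delta_1L+C_3\sigma U)y .$$

The proof is in Section 4.

**THEOREM 2.** *Assume (A1) and (A2). If the search is global and $\alpha>1/4$, assume also (A3). Then*
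$$\sqrt{nh}\,(\hat\tau-\tau_0)=\frac{V_n}{2\beta_0C_1}+o_p(1)\ \xrightarrow{\mathcal D}\ N\!\left(\frac{\Delta_1L}{2\beta_0C_1},\ \Big(\frac{C_3\sigma}{2\beta_0C_1}\Big)^2\right).$$

**PROOF OF THEOREM 2.** Lemma 4 below gives $\hat w\xrightarrow{p}0$ and $Q(\hat w)\xrightarrow{p}\beta_0\neq0$. So, with probability tending to one, $\hat w$ is an interior local extremum of $Q$, and zero lies between the two one-sided derivatives there. Choose $r_n\to0$ with $P(|\hat w|\le r_n)\to1$. Then (1) yields
$$\lambda\beta_0\rho'(\hat w)+V_n=o_p(1).$$
Since $\rho'(\hat w)=-2C_1\hat w\{1+o_p(1)\}$ and $\lambda\hat w=\sqrt{nh}\,(\hat\tau-\tau_0)$, the result follows. ∎

**THEOREM 3.** *Under (A1) and (A2),*
$$\sqrt{nh^3}\,\{\hat\beta(\tau_0)-\beta_0\}\xrightarrow{\mathcal D}N(C_4\Delta_2L,\ \sigma^2C_5).$$
*Under the conditions of Theorem 2,*
$$\sqrt{nh^3}\,\{\hat\beta(\hat\tau)-\hat\beta(\tau_0)\}=O_p(1/\lambda)=o_p(1),$$
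*and the standardized estimators $\hat\tau$ and $\hat\beta(\hat\tau)$ are asymptotically independent.*

This theorem is also proved in Section 4. The independence is stated without proof in ES.

**REMARK 1.** For $\alpha=1/5$, finite variance is enough to give $\hat\tau-\tau_0=O_p(n^{-2/5})$ and $\hat\beta(\hat\tau)-\beta_0=O_p(n^{-1/5})$ for the global search.

**REMARK 2.** ES write their constants as moments of $\tilde K=2K-K*K$. Away from the origin, $\Gamma''''=-\tilde K$ almost everywhere. Integration by parts therefore turns their $B_2$, $B_3$ and $B_4$ into $\int\Gamma$, $\Gamma(0)$ and $-\Gamma''(0)/2$. Thus $C_1$ and $C_4$ agree with theirs, and their $C_2$ always equals one. For their $B_5$ we use the value $\int(\tilde\psi')^2$ found in the proof of their Lemma 9, whose statement omits a factor of two. We have also restored the factor $\sigma^2$ in their (5a).

## 4. Proofs of Main Results

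We first record three standard facts.

(a) If $q$ has compact support and total variation $\mathrm{TV}(q)$, then for every $a$,
$$\Big|m^{-1}\sum_{j\in\mathbb Z}q(a+j/m)-\int q\Big|\le \mathrm{TV}(q)/m. \tag{2}$$
This follows by comparing the sum and the integral cell by cell.

(b) Kolmogorov's inequality states that $P(\max_{k\le l}|\varepsilon_1+\dots+\varepsilon_k|>a)\le l\sigma^2/a^2$.

(c) If vectors $c_{ni}\in\mathbb R^2$ satisfy $\max_i\|c_{ni}\|\to0$ and $\sum_ic_{ni}c_{ni}^\top\to\Sigma$, then Lindeberg's theorem gives $\sum_ic_{ni}\varepsilon_i\xrightarrow{\mathcal D}N(0,\sigma^2\Sigma)$.

Let $H=1_{(0,\infty)}$. We use the left-continuous derivatives
$$\psi'=H-K*H,\qquad \tilde\psi'=\psi'-K*\psi'=H-\tilde K*H. \tag{3}$$
Both have bounded variation. Derivatives with respect to $w$ are taken from the right, so that
$$\partial_w\phi_\tau(t_i)=-hH(u_i-w),\qquad \partial_w\tilde\psi(u_i-w)=-\tilde\psi'(u_i-w).$$

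**LEMMA 1.** *The functions $\psi$ and $\tilde\psi$ are even. Together with their derivatives, they vanish for $|x|\ge1$ and $|x|\ge2$ respectively. The function $\Gamma$ is even, of class $C^2$, and supported in $[-2,2]$. Moreover*
$$\Gamma''=\tilde\psi,\qquad \Gamma(0)=B_1,\qquad \Gamma''(0)=-\int(\psi')^2<0,\qquad \int\Gamma=C_0^2/4,$$
*and $|\Gamma(w)|<\Gamma(0)$ for $w\ne0$.*

**PROOF.** Convolution with $K$ fixes affine functions. This gives the supports and, since $x_+-(-x)_+=x$, the evenness.

As a distribution, $\psi''$ is a unit mass at zero minus $K$. Hence $\Gamma''=\psi''*\psi=\tilde\psi$, which is continuous, and $\int\psi=\frac12\int u^2\psi''=-C_0/2$. Also $\Gamma''=\psi'*\psi'$, where $\psi'$ is odd away from zero and $\psi'(0^+)=1/2$. This gives the value and sign of $\Gamma''(0)$.

Finally, $\Gamma(w)=\int\psi(u)\psi(u-w)\,du$. For $w\neq0$ the Cauchy–Schwarz inequality is strict, because a nonzero function with compact support is not proportional to a translate of itself. ∎

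Write $O^*(a_n)$ for a function of $w$ which, *together with its derivative*, is $O(a_n)$ uniformly for $\tau\in T$. Define $O_p^*$ in the same way. Put
$$F_n(w)=\int\Gamma(u-w)f''(\tau_0+hu)\,du,\qquad Z_n(w)=m^{-1/2}\sum_i\tilde\psi(u_i-w)\varepsilon_i .$$
Since $f''$ is bounded, $F_n=O^*(1)$. The next lemma contains all the approximation that is needed.

**LEMMA 2.** *We have*
$$N=\lambda^2\beta_0\Gamma+\lambda^2hF_n+\lambda Z_n+O_p^*(1),\qquad D=\lambda^2B_1+O^*(1).$$
*Hence, for either choice of $Q$,*
$$Q=\{1+O^*(\lambda^{-2})\}\Big\{\beta_0\rho+\frac{\lambda hF_n+Z_n}{\lambda B_1}+O_p^*(\lambda^{-2})\Big\}. \tag{4}$$

**PROOF.** For a function $v$ on the line, let
$$\mathcal Rv(t)=v(t)-m^{-1}\sum_{j\in\mathbb Z}K(j/m)\,v(t+j/n).$$
These operators are uniformly bounded in the supremum norm, and $R^\top Rv=\mathcal R(1_J\mathcal Rv)$ at the design points. Put $x=(t-\tau)/h$. If $p$ has bounded variation, (2) shows that $\mathcal R$ maps $p(x)$ to $(p-K*p)(x)+O(1/m)$. Also, $\psi(x)$ and $\psi'(x)$ vanish for $t\notin J$. Taking $p=H$ and then $p=\psi'$ gives
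$$\mathcal R\{1_J\mathcal RH(x)\}=\tilde\psi'(x)+O(1/m). \tag{5}$$

For the ramp, write $\phi_\tau(t+j/n)=\phi_\tau(t)+h\{(x+j/m)_+-x_+\}$. The function $s\mapsto K(s)\{(x+s)_+-x_+\}$ has integral $-\psi(x)$, and its variation is bounded uniformly in $x$. So (2) gives
$$\mathcal R\phi_\tau=h\psi(x)+O(h/m)+\delta\phi_\tau,\qquad \delta=1-m^{-1}\sum_jK(j/m)=O(1/m). \tag{6}$$
A second application yields
$$\mathcal R(1_J\mathcal R\phi_\tau)=h\tilde\psi(x)+O(h/m)+\delta\,\mathcal R(1_J\phi_\tau).$$
The function $\mathcal R(1_J\phi_\tau)$ is bounded. For $t<1-2h$ it equals $\mathcal R\phi_\tau$, which is $O(h)$ by (6) because $1/m=o(h)$. Since $h/m=1/n$, the last display and (5) combine to give
$$(R^\top R\phi_\tau)_i=h\tilde\psi(u_i-w)+O^*(e_i),\qquad e_i=\frac1n+\frac{1\{t_i\ge1-2h\}}m, \tag{7}$$
uniformly in $i$.

The $e_i$ do not depend on $w$, and their sum is bounded. Therefore $\sum e_i|z_i|=O_p(1)$, and
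$$N=h\sum_i\tilde\psi(u_i-w)g(t_i)+\lambda Z_n+O_p^*(1).$$
Apply (2) to this sum and to its derivative, and then integrate by parts twice using $\tilde\psi=\Gamma''$. The first term becomes
$$mh\int\Gamma''(u-w)\,g(\tau_0+hu)\,du+O^*(h)=\lambda^2\{\beta_0\Gamma(w)+hF_n(w)\}+O^*(h).$$
This proves the formula for $N$.

The same calculation with $\phi_{\tau_0+hb}$ in place of $z$ gives
$$\phi_\tau^\top R^\top R\,\phi_{\tau_0+hb}=\lambda^2\Gamma(w-b)+O^*(1),$$
uniformly for $\tau_0+hb\in T$. At $b=w$, the left side is $D$ and its partial derivative in $w$ is $D'/2$. Since $\Gamma'(0)=0$, the formula for $D$ follows. Division gives (4). ∎

**LEMMA 3.**

(i) *The pair $(Z_n(0),Z_n'(0))/B_1$ converges in law to a pair of independent centered normal variables with variances $\sigma^2C_5$ and $\sigma^2C_3^2$.*

(ii) *For any bounded positive sequence $r_n$,*
$$\sup_{|w|\le r_n}|Z_n'(w)-Z_n'(0)|=O_p\big(r_n+\sqrt{r_n+1/m}\big).$$

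(iii) *Under (A3), $\sup_{\tau\in T}|Z_n(w)|=o_p(\lambda)$.*

**PROOF.** (i) The coefficients are $c_{ni}=m^{-1/2}(\tilde\psi(u_i),-\tilde\psi'(u_i))^\top$. Apply (2) and fact (c), noting that $\int\tilde\psi\tilde\psi'=0$.

(ii) For $w>0$, (3) gives
$$Z_n'(w)-Z_n'(0)=m^{-1/2}\sum_{0<u_i\le w}\varepsilon_i-\int_0^w m^{-1/2}\sum_i\tilde K(u_i-s)\varepsilon_i\,ds .$$
The first sum has at most $mr_n+1$ terms, so Kolmogorov's inequality bounds the supremum of the first part by $O_p(\sqrt{r_n+1/m})$. The integrand has mean zero and bounded variance, so the supremum of the integral has expectation $O(r_n)$. Negative $w$ is treated in the same way.

(iii) Cut the indices into $O(1/h)$ consecutive blocks of length $\lceil m\rceil$, the last possibly shorter. Let $M_n$ be the largest absolute value of an initial partial sum of errors in any block. The sum defining $Z_n(w)$ meets at most six blocks, so summation by parts gives
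$$\sup|Z_n|/\lambda\le \text{const}\cdot M_n/(mh).$$

Fix $\eta>0$. Within each block, restart the running sum whenever its absolute value exceeds $\eta mh$. Given the past up to the start of the block or up to a restart, Kolmogorov's inequality bounds the chance of a further restart by $\sigma^2\lceil m\rceil/(\eta mh)^2=O(\lambda^{-2})$. The probability that some block has $k$ restarts is thus $O(h^{-1}\lambda^{-2k})$. This tends to zero for a fixed integer $k>\alpha/(1-3\alpha)$. On the complementary event,
$$M_n\le k\big(\eta mh+\max_i|\varepsilon_i|\big).$$
Since $mh=nh^2$ and $k$ does not depend on $\eta$, (A3) gives $M_n=o_p(mh)$. ∎

By (i) and (ii), $Z_n'$ and hence $Z_n$ are uniformly $O_p(1)$ on each fixed interval $|w|\le A$. On such an interval, (4) therefore reduces to
$$Q=\beta_0\rho+\frac{\lambda hF_n+Z_n}{\lambda B_1}+O_p^*(\lambda^{-2}). \tag{8}$$

**LEMMA 4.** *Under the conditions of Theorem 2, $\hat w\xrightarrow{p}0$ and $Q(\hat w)\xrightarrow{p}\beta_0$.*

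**PROOF.** We have $\sup|Q-\beta_0\rho|\xrightarrow{p}0$ over the search set. For the local search this follows from (8), and for the global search from (4) and Lemma 3(iii). By Lemma 1, $\rho(0)=1$ and $\sup_{|w|\ge\eta}|\rho(w)|<1$ for each $\eta>0$. Both assertions follow. ∎

**PROOF OF THEOREM 1.** Since $V_n=\Delta_1L+Z_n'(0)/B_1$, its limit law is given by Lemma 3(i). For any $w_n\to0$, dominated convergence gives
$$F_n'(w_n)\to-f''(\tau_0^+)\int_0^\infty\Gamma'-f''(\tau_0^-)\int_{-\infty}^0\Gamma'=B_1\Delta_1 .$$
Differentiating (8) and using Lemma 3(ii) now proves (1) for right derivatives. The left derivatives of $Q$ are limits of right derivatives, so they satisfy (1) as well.

Take $Q=N/D$ and $r_n=A/\lambda$. Since $\lambda\rho'(s/\lambda)\to-2C_1s$ uniformly for $|s|\le A$,
$$C_n(y)=\int_0^y\lambda Q'(s/\lambda)\,ds=-\beta_0C_1y^2+V_ny+o_p(1)$$
uniformly for $|y|\le A$. The leading term is a continuous function of $V_n$ with values in $C[-A,A]$, so weak convergence follows. ∎

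**PROOF OF THEOREM 3.** Since $\Gamma$ is even, $F_n(0)\to\Delta_2\int\Gamma=B_1C_4\Delta_2$. Setting $w=0$ in (8) gives
$$\lambda\{\hat\beta(\tau_0)-\beta_0\}=C_4\Delta_2L+Z_n(0)/B_1+o_p(1),$$
and Lemma 3(i) proves the first assertion. Theorem 2 shows that $\lambda\hat w=O_p(1)$, so by Theorem 1,
$$\lambda\{\hat\beta(\hat\tau)-\hat\beta(\tau_0)\}=C_n(\lambda\hat w)/\lambda=O_p(1/\lambda).$$
Up to $o_p(1)$, the two standardized estimators are affine functions of $Z_n'(0)$ and $Z_n(0)$ respectively. Lemma 3(i) gives their asymptotic independence. ∎

The proofs are now complete. The remaining examples justify the qualifications made in Section 1.

**EXAMPLE 1 (the boundary rows).** Use all of $I-S$ in place of $R$, and take $\tau=\tau_0$. The rows in $J$ contribute $O_p(\lambda^2)=o_p(m)$ to $N$ and $D$, and the rows near zero contribute nothing. Put $\kappa(x)=\int_x^1K$. For Lipschitz $v$ and $t_i\ge1-h$, (2) gives
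$$((I-S)v)_i=v(1)\,\kappa((1-t_i)/h)+O(h).$$
The noise from these rows contributes $O_p(\sqrt m)$ to $N$. Thus
$$N/m\xrightarrow{p}(1-\tau_0)g(1)\int_0^1\kappa^2,\qquad D/m\to(1-\tau_0)^2\int_0^1\kappa^2>0 .$$
So $\hat\beta(\tau_0)$ converges to $g(1)/(1-\tau_0)$, which need not equal $\beta_0$.

**EXAMPLE 2 (the bandwidth).** Let $\sigma>0$ and $1/3\le\alpha<1$. Formula (6) remains valid, and the rows with $|x|\le1$ give $D\ge\text{const}\cdot\lambda^2$. The operator norm of $R$ is bounded, so $\operatorname{Var}\hat\beta(\tau)\le\text{const}/D$. Hence $\limsup\operatorname{Var}C_n(y)$ is bounded by a constant independent of $y$. Since $\operatorname{Var}X(y)=C_3^2\sigma^2y^2$, Fatou's lemma rules out the conclusion of Theorem 1 for large $A$. For $\alpha\ge1$, the points $\tau_0+hy/\lambda$ do not even approach $\tau_0$.

**EXAMPLE 3 (the tails).** Let $1/4<\alpha<1/3$. Take symmetric errors with $P(|\varepsilon_1|>x)=x^{-p}$ for $x\ge1$, where $2<p<1/(1-2\alpha)$, so that the variance is finite. Fix a closed interval of positive length in $(0,\tau_0)$, and let $\varepsilon_k$ be the error of largest absolute value at its design points. Then $|\varepsilon_k|/(nh^2)\xrightarrow{p}\infty$, and
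$$\frac{Z_n(u_k)}\lambda=\frac{\tilde\psi(0)\varepsilon_k}{nh^2}+\frac1{nh^2}\sum_{i\ne k}\tilde\psi(u_i-u_k)\varepsilon_i,\qquad\tilde\psi(0)\ne0 .$$
Given the absolute values of all the errors, these two terms are independent and symmetric. With probability at least $1/4$, neither has the sign opposite to $\beta_0$. By (4), $\operatorname{sgn}(\beta_0)Q(u_k)$ then exceeds any fixed bound with probability at least $1/4-o(1)$. By (8), however, $Q=O_p(1)$ uniformly on $|w|\le1$. For the global search, therefore,
$$\liminf P(|\hat\tau-\tau_0|>h)\ge1/4,$$
and the conclusion of Theorem 2 fails.
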